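\documentclass[runningheads,a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\QED}{\hspace*{\fill}$\Box$}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\cal E}}
\newcommand{\ox}{{\overline x}}
\newcommand{\oy}{{\overline y}}
\newcommand{\ITE}{{\sf if}-{\sf then}-{\sf else}}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\odd}{odd}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\begin{document}
\title{On the Size of Most General Solutions for Parametric Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the Size of Most General Solutions}
\institute{}
\maketitle

\begin{abstract}
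Let $\phi(\ox,\oy)$ be a satisfiable conjunction of literals of linear real
arithmetic, with unknowns $\ox$ and parameters $\oy$. Such a constraint has a
most general solution built with ``\ITE''. We determine how large this solution
has to be, if subterms may be shared and the scalars are rationals written in
binary. We associate with $\phi$ a positive integer $\Delta(\phi)$, defined by
lattice indices, and prove that every solution has size at least
$\log_2\Delta(\phi)$, while some most general solution has size
$O(\log\Delta(\phi))+\poly(|\phi|)$. If $\phi$ consists of equations and
non-strict inequalities, there is a most general solution of size
$\poly(|\phi|)\cdot(1+\log\Delta(\phi))$ which uses $\max$ in place of ``\ITE''.
The optimal size is polynomial for one parameter and can be exponential in a
power of $|\phi|$ for two. For general conjunctions it is NP-hard to tell these
two growth rates apart.
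\end{abstract}

\section{Introduction}

A solution of a parametric constraint is a program which computes values for the
unknowns from values of the parameters. For applications in synthesis it matters
how long this program is. We study this question for problems of the form
\begin{equation}
\exists x_1,\dots,x_n\ \phi(x_1,\dots,x_n,y_1,\dots,y_m), \label{eq1}
\end{equation}
where $\phi$ is a conjunction of literals of linear real arithmetic, $LI(\R)$.

Our starting point is the work of Sofronie-Stokkermans \cite{SS26}, which extends
the reproductive solutions of Boole and L\"owenheim (cf.\ \cite{Rudeanu}) and the
most general unifiers of Burris \cite{Burris} to theories with quantifier
elimination and ``\ITE''. If the terms $t_1,\dots,t_n$ solve~(\ref{eq1}) whenever
it is solvable, then
\begin{equation}
\sigma(x_i)=\ {\sf if}\ \phi\ {\sf then}\ x_i\ {\sf else}\ t_i \label{loew}
\end{equation}
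is a most general solution \cite[Sect.~4.2]{SS26}. For $LI(\R)$, the terms $t_i$
are obtained there by a case distinction over the testpoints of virtual
substitution \cite{Weispfenning,LW}. With many unknowns, exponentially many
testpoints may arise. Two questions remain:
\begin{itemize}
\item[(i)] What is the size of the smallest most general solution of a given
constraint, and which property of the constraint is responsible for it?
\item[(ii)] Boole's solution $(b\vee x)\wedge\neg a$ moves $x$ into an interval by
lattice operations, without any case distinction. Can this be done in $LI(\R)$
at a comparable size?
\end{itemize}
We answer both questions for terms with shared subterms and rational scalars in
binary notation. The number of cases turns out to be irrelevant. Up to a
polynomial, the size is determined by the divisions which the constraint forces,
and these are measured by one integer, the {\em index} $\Delta(\phi)$. For
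satisfiable conjunctions $\phi$ we prove the following.
\begin{itemize}
\item The product of the denominators in any solution is a multiple of
$\Delta(\phi)$. Hence every solution has size at least $\log_2\Delta(\phi)$
(Theorem~\ref{lower}).
\item There is a most general solution of size
$O(\log\Delta(\phi))+\poly(|\phi|)$, in which this product is $\Delta(\phi)$
times a power of two (Theorem~\ref{upper}). So for {\em each individual
constraint} the optimal size is determined up to a constant factor and an
additive polynomial.
\item For equations and non-strict inequalities there is a most general solution
of size $\poly(|\phi|)\cdot(1+\log\Delta(\phi))$ built from linear operations and
$\max$ alone (Theorem~\ref{maxthm}).
\item The optimal size is polynomial for several classes of constraints, among
them those with one parameter. There are constraints of length $\poly(k)$ with
two parameters for which it is $\Omega(2^k)$. In general it is NP-hard to
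distinguish small from large optimal size
(Theorems~\ref{small}--\ref{hard}).
\end{itemize}

\noindent {\em Related work.}
By results of Tardos \cite{Tardos} and of Frank and Tardos \cite{FT}, a system of
linear inequalities can be solved with a number of arithmetic operations
polynomial in the length of its matrix. These algorithms divide by numbers which
depend on the parameters, and terms of $LI(\R)$ have no such operation. That
division by a binary number forces constants with exponentially many prime
factors was used in proof complexity by Alekseev, Grigoriev, Hirsch and Tzameret
\cite{AGHT} and by Alekseev \cite{Alekseev}. Our lower bound refines this idea;
our main contribution is the converse, namely that there is no other obstruction.
Worst-case bounds for synthesis in Presburger arithmetic are given in
\cite{ABCZ}.

Hertrich and Sering \cite{HS} asked which piecewise linear functions have small
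circuits without branching. Recent work (see \cite{VEF} and the results discussed
there) obtains such circuits from Boolean circuits, for functions whose pieces
have short {\em integer} coefficients. Lemma~\ref{sim} is a version for rational
coefficients, which we prove in full. For question (ii) the main difficulty is a
different one: no function is given, and we have to choose a continuous solution
which avoids unnecessary odd primes. For this we build on the dyadic rounding of
Abdi, Cornu\'ejols, Guenin and Tun\c{c}el \cite{ACGT} and on a subdivision method
of Bruns and von Thaden \cite{BvT}.

\smallskip
\noindent {\em Structure of the paper.}
Section~\ref{prelim} fixes the notation and recalls the algorithms we use.
Section~\ref{sect:index} defines the index and proves the lower bound, and
Section~\ref{sect:upper} proves the matching upper bound. Section~\ref{sect:max}
treats solutions without ``\ITE''. Section~\ref{sect:ex} estimates the index for
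several classes of constraints, and Section~\ref{conclusion} names some open
problems.

\section{Preliminaries}
\label{prelim}

{\em Notation:} We write $\poly(s)$ for a bound which is polynomial in $s$, with
absolute constants. Logarithms are to base 2, and $\|\cdot\|$ is the maximum
norm. For a convex cone $E$, $\lin E$ is its linear span and $\ri E$ its relative
interior.

\subsection{Terms and solutions}

{\em Terms} are built from variables and the constant $1$ by addition,
multiplication by rational scalars, and the operation
``{\sf if} $s\le t$ {\sf then} $u$ {\sf else} $v$''. In {\em max-terms} the last
operation is replaced by $\max$; then $\min$ is definable. A tuple of terms is
represented by a directed acyclic graph. Its {\em size} is the number of nodes
plus the binary lengths of the numerators and denominators at all scalar nodes.
We write $\den(\sigma)$ for the product of the denominators at all scalar nodes of
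a tuple $\sigma$. Thus the size of $\sigma$ is at least $\log\den(\sigma)$.

Throughout, $\phi$ is a conjunction of literals $g(\ox,\oy,1)\bowtie 0$, where $g$
is an integer linear form and
${\bowtie}\in\{\ge,>,\approx,\not\approx\}$. Its binary length is $|\phi|$. We
assume that $\phi$ is satisfied by at least one pair $(\ox,\oy)$.

\begin{defi}
A {\em solution} of $\phi$ is a substitution $\sigma$ of terms for $\ox$ such that
$(\exists\ox\,\phi)\rightarrow\sigma(\phi)$ is valid in $\R$. It is
{\em reproductive} if in addition $\phi\rightarrow\sigma(x_i)\approx x_i$ is valid
for all $i$.
\end{defi}
These are the conditional solutions of \cite{SS26}. A reproductive solution
$\sigma$ is most general: for every solution $\mu$, the condition
$\exists\ox\,\phi$ implies $\mu(\sigma(x_i))\approx\mu(x_i)$.

Terms with values in $\{0,1\}$ simulate Boolean circuits. Hence a polynomial-time
algorithm, on inputs of bounded length, can be written as a tuple of terms of
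polynomial size. Terms can also convert between a bounded integer and its bits,
and multiply a real number by an integer given by its bits (by doubling and
adding). All of this needs only integer scalars.

\subsection{Cones and lattices}
\label{cones}

We use that linear programs can be solved, and implicit equalities and relative
interior points found, in polynomial time, and that a projection of a rational
polyhedron is defined by inequalities each of which has polynomial length
\cite{Schrijver}. Hermite and Smith normal forms, with their transformation
matrices, can also be computed in polynomial time \cite{KB}. This covers all
computations with lattices below.

Let $N=n+m+1$. We use homogeneous coordinates $y=(\oy,y_0)$ and
$z=(\ox,y)\in\R^N$, and put $\pi(z)=y$. The cone $C\subseteq\R^N$ is defined by
$y_0\ge0$, by $g(z)\ge 0$ for each inequality of $\phi$ (strict or not), and by
$\pm g(z)\ge0$ for each equation. Disequations are ignored. Let $A$ be the matrix
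of the coefficients of $\ox$ in these {\em defining forms}, and let $D=\pi(C)$.
The {\em fibre} over $y\in D$ is $C\cap\pi^{-1}(y)$.

For a face $E$ of $D$ let $\hat E=C\cap\pi^{-1}(E)$. This is a face of $C$, and
$\pi(\ri\hat E)=\ri E$. So the fibre over any $y\in\ri E$ meets $\ri\hat E$, and
its affine hull is $\lin\hat E\cap\pi^{-1}(y)$. We represent $E$ by the set of
defining forms which vanish on $\hat E$, or equivalently on this fibre. This set
can be computed from any rational $y\in\ri E$. From it we compute an integer point
$c(E)\in\ri E$ of length $\poly(|\phi|)$, which depends only on $E$.

\smallskip
\noindent {\em Peeling.} Let $w\in\ri E$ be rational. If $E$ is not a linear space,
there is a largest $\mu$ with $w-\mu\,c(E)\in E$. It is positive, and
$w-\mu\,c(E)$ lies in a proper face of $E$. Repeating this at most $N$ times we
obtain faces $E_1\subset\dots\subset E_k=E$, with $E_1$ a linear space, and
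\begin{equation}
w=w'+\mu_2\,c(E_2)+\dots+\mu_k\,c(E_k),\qquad w'\in E_1,\quad \mu_i>0. \label{peel}
\end{equation}
Each step has the form $w\mapsto w-\frac{a\cdot w}{a\cdot c}\,c$ with $a,c$ of
length $\poly(|\phi|)$, so peeling takes polynomial time.

\subsection{Replacing real vectors by integer vectors}

Let $K\ge1$ be an integer and $Q=2^{N^2}(4K)^N$. Given a rational vector $\alpha$,
one can find in polynomial time an integer $1\le q\le Q$ and $v\in\Z^N$ with
$\|q\alpha-v\|\le 1/(4K)$ \cite[Prop.~1.39]{LLL}. We use the following form of the
procedure of Frank and Tardos \cite{FT}. Given $z\in\R^N$, put $b_1=z$ and
$w_0=0$, and write $S_k=\|b_k\|$. While $b_k\ne0$, choose a rational $\alpha_k$
with $\|\alpha_k-b_k/S_k\|\le 1/(4KQ)$, compute $q_k,v_k$ for $\alpha_k$, and put
$$ b_{k+1}=q_kb_k-S_kv_k,\qquad w_k=(KQ+1)\,w_{k-1}+v_k. $$

\begin{lem}
The procedure stops after $\kappa\le N$ steps, and $\|v_k\|\le Q$ and
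$S_{k+1}\le S_k/(2K)$. Let $a\in\Z^N$ with $\|a\|_1\le K$. Then the sign of
$a\cdot w_k$ is the first nonzero sign among $a\cdot v_1,\dots,a\cdot v_k$ (zero if
there is none), and $a\cdot z$ has the same sign as $a\cdot w_\kappa$.
\label{ft}
\end{lem}
{\em Proof:} We have $\|q_kb_k/S_k-v_k\|\le 1/(2K)$, which gives both bounds. In a
coordinate where $b_k/S_k$ is $0$ or $\pm1$ this difference is an integer, hence
zero. So the support of $b_k$ shrinks in each step. Since
$q_k\,a\cdot b_k=S_k\,a\cdot v_k+a\cdot b_{k+1}$ and $|a\cdot b_{k+1}|<S_k$, the sign
of $a\cdot b_k$ is that of $a\cdot v_k$ if this integer is nonzero, and that of
$a\cdot b_{k+1}$ otherwise. The statement on $w_k$ follows from
$|a\cdot v_i|\le KQ$. \QED

\medskip
\noindent The coordinates of $\alpha_k$ can be found by binary search, comparing
integer multiples of $S_k$ with integer multiples of the coordinates of $b_k$.
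Hence terms of size $\poly(N+\log K)$ with integer scalars compute the bits of
$w_\kappa$ from $z$.

\section{The index of a constraint}
\label{sect:index}

\begin{defi}[Index]
Let $\E=(E_1\subset\dots\subset E_k)$ be a chain of faces of $D$. Put
$\Lambda_0=\{0\}$, $\Lambda_i=\Z^{m+1}\cap\lin E_i$, $M_i=\Z^N\cap\lin\hat E_i$, and
$$\delta(\E)=\prod_{i=1}^k\ [\,\Lambda_i:\Lambda_{i-1}+\pi(M_i)\,].$$
The {\em index} $\Delta(\phi)$ is the least common multiple of the numbers
$\delta(\E)$, for all chains $\E$.
\end{defi}
The factors are finite because $\pi(M_i)$ spans $\lin E_i$.

\begin{rem}
Suppose that an unknown has the constant value $1/q$, with $q$ an integer, on the
fibre over an integer point $y\in D$. Then $q$ divides $\Delta(\phi)$. Indeed, let
$y\in\ri E$ and let $\delta$ belong to the chain consisting of $E$ alone. Then
$\delta y=\pi(z)$ for an integer point $z\in\lin\hat E$, and $z/\delta$ lies in the
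affine hull of the fibre. So $\delta/q\in\Z$.
\label{forced}
\end{rem}

\begin{ex}
For $y_1\le 3x\le y_2$, the value $x=1/3$ is forced at $y_1=y_2=1$, so $3$ divides
the index. For $y\le 3x\le 2y$, the space $\lin\hat E$ contains
$\{0\}\times\lin E$ for every face $E$, so the index is $1$. Here the testpoint
$y/3$ has an unnecessary denominator: $y/2$ is a solution too.
\hfill$\blacksquare$
\end{ex}

A {\em section} of $\E$ is a rational linear map $L:\lin E_k\to\R^N$ such that
$\pi L$ is the identity and $L(\lin E_i)\subseteq\lin\hat E_i$ for all $i$. Let
$\ind(L)$ be the index in $\Lambda_k$ of the sublattice on which $L$ is integral.
For every sublattice $\Lambda'\subseteq\Lambda_k$ of finite index, induction and the
second isomorphism theorem give
\begin{equation}
[\Lambda_k:\Lambda']=\prod_{i=1}^k\ [\,\Lambda_i:\Lambda_{i-1}+(\Lambda'\cap\Lambda_i)\,].
\label{prod}
\end{equation}
Choose a basis $e_1,\dots,e_d\in D$ of $\lin D$ such that each $\lin E_i$ is spanned
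by an initial segment lying in $E_i$. Put
$y(\varepsilon)=\sum_{j}\varepsilon^je_j$, a point of $\ri D$ for $\varepsilon>0$.

\begin{lem}
Let $L:\lin D\to\R^N$ be rational and linear, with $\pi L$ the identity. If
$L(y(\varepsilon))\in C$ for arbitrarily small $\varepsilon>0$, then $L$ restricts
to a section of $\E$, and $\delta(\E)$ divides $\ind(L)$.
\label{curve}
\end{lem}
{\em Proof:} For each defining form $g$ of $C$, the first nonzero coefficient of
$\sum_j\varepsilon^jg(Le_j)$, if there is one, is positive. So for small
$\varepsilon$, $L$ maps every partial sum $\sum_{j\le l}\varepsilon^je_j$ into $C$.
If $l\le\dim E_i$, the partial sum lies in $E_i$, so its image lies in $\hat E_i$.
Taking differences gives $Le_l\in\lin\hat E_i$. Thus $L$ is a section. Let
$\Lambda'$ be the sublattice of $\Lambda_k$ on which it is integral. Then
$\Lambda'\cap\Lambda_i\subseteq\pi(M_i)$, so each factor of $\delta(\E)$ divides the
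corresponding factor in~(\ref{prod}). \QED

\begin{thm}
For every solution $\sigma$ of $\phi$, $\Delta(\phi)$ divides $\den(\sigma)$. In
particular, $\sigma$ has size at least $\log\Delta(\phi)$. This holds for terms and
for max-terms.
\label{lower}
\end{thm}
{\em Proof:} Fix a chain $\E$. We first show that for small $\varepsilon$ the
homogenized literals of $\phi$ can be satisfied in the fibre over
$y(\varepsilon)$. As $\phi$ is satisfiable, $y_0$ and the forms of the strict
literals are positive on $\ri C$. The set $\ri C$ meets the affine hull of the fibre
in a nonempty open subset. The form $h$ of a disequation is nonzero on $\lin C$.
Either it is nonconstant on that affine hull, or it vanishes on
$\lin C\cap\ker\pi$. In the second case its value on the fibre is a nonzero
polynomial in $\varepsilon$. So for small $\varepsilon$ all disequations can be
satisfied at the same time.

Evaluate $\sigma$ at $y(\varepsilon)$, scaled to $y_0=1$, giving the value $0$ to all
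variables other than the parameters. For some sequence $\varepsilon\to0$, each
conditional (or $\max$) always selects the same argument. Fix these choices and
replace the constant $1$ by $y_0$. Every node now computes a linear form in $y$, and
$L(y)=(\sigma(\ox),y)$ satisfies the assumptions of Lemma~\ref{curve}.

Starting with $\Lambda_k$, go through the nodes from the leaves upwards, and pass
each time to the sublattice on which the node is integral. Only a scalar node can
make the lattice smaller, and it does so by an index which divides its denominator.
Hence $\ind(L)$ divides $\den(\sigma)$, and so does $\delta(\E)$. \QED

\begin{lem}
Every $\delta(\E)$ divides a nonzero minor of $A$ (the empty minor being $1$). In
particular, $\log\delta(\E)\le\poly(|\phi|)$.
\label{minors}
\end{lem}
{\em Proof:} A minimal face of the fibre over $y(\varepsilon)$ is given by equations
$A'\ox=B'y(\varepsilon)$, where $A'$ consists of independent rows of $A$ and $B'$ is
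integral. Solve them using a maximal nonsingular submatrix $A''$ of $A'$, setting
the other unknowns to zero. Some choice of $A',B',A''$ occurs for arbitrarily small
$\varepsilon$. It defines a map $L$ as in Lemma~\ref{curve}, and $\ind(L)$ divides
$\det A''$. \QED

\section{Most general solutions of optimal size}
\label{sect:upper}

The solution we construct does not list its cases. It {\em computes} the
coefficients of a linear map which is correct for the given parameters, and then
applies this map. We first show that the map can be chosen with few denominators,
and then that all cases can share the same divisions.

\subsection{Sections with few denominators}

Call rational vectors $c_1,\dots,c_l$ {\em adapted} to a chain $\E$ if each $c_j$
lies in some $\ri E_{i(j)}$, and for each $i$ the vectors with $i(j)=i$ are linearly
independent modulo $\lin E_{i-1}$ (where $E_0=\{0\}$).

\begin{lem}
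Given $\phi$, $\E$ and adapted vectors $c_1,\dots,c_l$, one can compute in polynomial
time a section $L$ and a sublattice $\Lambda'\subseteq\Lambda_k$ of index
$\delta(\E)$ such that $Lc_j\in\ri\hat E_{i(j)}$ for all $j$ and
$L(\Lambda')\subseteq 2^{-T}\Z^N$, with $T$ polynomially bounded.
\label{round}
\end{lem}
{\em Proof:} For each $i$ choose vectors in $M_i$ whose projections form a basis of
the free abelian group $(\Lambda_{i-1}+\pi(M_i))/\Lambda_{i-1}$. The projections of
all chosen vectors form a basis of a lattice $\Lambda'$, and those chosen up to
stage $i$ form a basis of $\Lambda'\cap\Lambda_i$. By~(\ref{prod}), $\Lambda'$ has
index $\delta(\E)$.

Lift each $c_j$ to a rational point of $\ri\hat E_{i(j)}$. Since the $c_j$ are
adapted, they can be extended to a basis of $\lin E_k$ which contains a basis of each
$\lin E_i$. Lift each new basis vector to a rational point of $\lin\hat E_i$, for the
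least possible $i$. This defines a section $L^*$.

If $z\in M_i$ was chosen at stage $i$, then $L^*(\pi z)-z$ lies in
$\lin\hat E_i\cap\ker\pi$. Expand this difference in an integer basis of that space
and round the coefficients to multiples of $2^{-T}$, as is done for a single point in
\cite{ACGT}. Let $L(\pi z)$ be $z$ plus the rounded vector. Then $L$ is a section with
$L(\Lambda')\subseteq2^{-T}\Z^N$. If $s$ is the length of the input, then
$\|Lc_j-L^*c_j\|\le2^{\poly(s)-T}$. Each defining form which does not vanish on
$\hat E_{i(j)}$ is at least $2^{-\poly(s)}$ at $L^*c_j$. So it is still positive at
$Lc_j$ for a suitable $T=\poly(s)$. \QED

\subsection{Sharing divisions}

\begin{lem}
Let $\Delta$ be a positive integer such that all prime powers dividing it are smaller
than $2^B$. There are terms of total size $O(\log\Delta)+\poly(B+l)$, whose
denominators have product $\Delta$, with the following property. Given reals
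$\xi_1,\dots,\xi_l$ and the bits of positive integers $d_1,\dots,d_l$ whose product
$\delta$ divides $\Delta$ and is smaller than $2^B$, they compute
$\xi_1/d_1,\dots,\xi_l/d_l$. The terms can be constructed from the prime factorization
of $\Delta$ in time $\poly(B+l+\log\Delta)$.
\label{divide}
\end{lem}
{\em Proof:} {\em Step 1: Factoring $\delta$.} Let $W=\poly(B)$, with $W\ge B$, bound
the size of terms which test two integers below $2^B$ for a common factor. Split the
primes of $\Delta$ into blocks whose products lie in $[2^W,2^{2W})$, except that the
last product may be smaller. There are at most $1+(\log\Delta)/W$ blocks.

For each block, compute its product modulo $\delta$ by Horner's rule: for each binary
digit of the product, double the remainder, add the digit, and subtract $\delta$ if
the result is at least $\delta$. Each digit takes a constant number of nodes, because
the remainder is held as one real number. So terms of size $O(W)$ decide whether the
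block is {\em active}, i.e.\ contains a prime factor of $\delta$.

At most $B$ blocks are active. Encode the list of primes of each block by one integer
constant of $O(W)$ bits. Keep $B$ registers, initially zero. For each block in turn, if
it is active, shift the registers by one place and insert its code. This costs $O(W)$
per block. From the registers, terms of size $\poly(B+l)$ compute the factorizations
$d_j=\prod_pp^{e_{jp}}$. So far all scalars are integers.

\smallskip
\noindent {\em Step 2: Scheduling.} For $d_j>1$ compute integers $a_{jp}$ with
$1/d_j=\sum_{p\mid d_j}a_{jp}\,p^{-e_{jp}}$. There are at most $B$ pairs $(j,p)$.
Store the numbers $a_{jp}\xi_j$ in $B$ new registers. It remains to divide register
$(j,p)$ exactly $e_{jp}$ times by $p$, and to add up the results.

We do this in rounds $r=1,\dots,B$. Let $P_r$ be the set of primes $p$ with
$p^r\mid\Delta$. Since $\delta\mid\Delta$, the prime $p$ belongs to $P_r$ for all
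$r\le\sum_je_{jp}$. So we can compute a schedule in which, in round $r$, each register
is idle or requests a prime of $P_r$, and no prime is requested twice.

\smallskip
\noindent {\em Step 3: One round.} We use one scalar node $1/p$ for each $p\in P_r$.
Give a register the key $3p-1$ if it requests $p$, and the key $0$ if it is idle. Add
one record with key $3p$ for each $p\in P_r$, in increasing order. Sort the registers
by a comparator network and merge them with the records. Batcher's network
\cite{Batcher} merges two sorted lists of total length $R=B+|P_r|$ with $O(R\log R)$
comparators, and a comparator exchanges keys and values using $O(1)$ nodes.

Now two neighbouring keys differ by $1$ exactly where a register precedes the record it
requests. At these places copy the value into the record. Undo the exchanges in reverse
order, and multiply the value of the record of $p$, which is back at its fixed position,
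by $1/p$. Then repeat the exchanges, copy the values back, and undo the exchanges again.

Since $\prod_{p\in P_r}p\ge|P_r|!$, the round has size
$O(\sum_{p\in P_r}\log p)+\poly(B)$. The lemma follows from
$\prod_r\prod_{p\in P_r}p=\Delta$. \QED

\subsection{The upper bound}

\begin{thm}
Every satisfiable conjunction $\phi$ of literals of $LI(\R)$ has a reproductive, and
hence most general, solution $\sigma$ of size
$$O(\log\Delta(\phi))+\poly(|\phi|),$$
with $\den(\sigma)=2^t\Delta(\phi)$ for some $t$. It can be constructed from $\phi$ and
the prime factorization of $\Delta(\phi)$ in time $\poly(|\phi|+\log\Delta(\phi))$.
\label{upper}
\end{thm}
{\em Proof:} By~(\ref{loew}) it is enough to construct a solution. We describe what its
terms compute for a point $y=(\oy,1)$ at which $\phi$ is solvable.

\smallskip
\noindent {\em Step 1: Locating $y$.} Fix an integer basis, of length $\poly(|\phi|)$, of
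the smallest face of $D$. This face is a linear space contained in $\{y_0=0\}$. For a
rational $w\in D$ whose $y_0$-coordinate is positive, peeling gives~(\ref{peel}) with
$k\ge2$. Expand $w'$ in the fixed basis, changing the signs of basis vectors as needed.
We obtain a chain $\E$ and adapted integer vectors $c_1,\dots,c_l$, with $c_l=c(E_k)$,
such that $w$ lies in
$$\Gamma=\{\,\textstyle\sum_j\mu_jc_j \mid \mu_1,\dots,\mu_{l-1}\ge0,\ \mu_l>0\,\}.$$
The $c_j$ are linearly independent and have length $\poly(|\phi|)$, whatever $w$ is. So
there is $K=2^{\poly(|\phi|)}$ such that $D$ and all possible sets $\Gamma$ are defined by
sign conditions on integer forms $a$ with $\|a\|_1\le K$.

The terms compute the integer vector $w=w_\kappa$ of Lemma~\ref{ft} for $y$ and this $K$,
and from $w$ they compute $\E$ and $c_1,\dots,c_l$. Since $w$ and $y$ satisfy the same
sign conditions, $w$ lies in $D$, its $y_0$-coordinate is positive, and $y\in\Gamma$.

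\smallskip
\noindent {\em Step 2: Applying a section.} Compute $L$ and $\Lambda'$ by
Lemma~\ref{round}, with one value of $T$ for all cases. The point $z=L(y)$ is a
nonnegative combination of points of $\hat E_k$, in which $Lc_l\in\ri\hat E_k$ has a
positive coefficient. So $z\in\ri\hat E_k$.

To evaluate $L(y)$, use the Smith normal form to find a basis $(f_j)$ of $\Lambda_k$ and
positive integers $d_j$ such that $(d_jf_j)$ is a basis of $\Lambda'$. Then
$\prod_jd_j=\delta(\E)$. As $\Lambda_k$ is a direct summand of $\Z^{m+1}$, we have
$y=\sum_j\xi_j(y)f_j$ with integer forms $\xi_j$. Thus
$$z=2^{-T}\sum_j\frac{\xi_j(y)}{d_j}\cdot 2^TL(d_jf_j),$$
and the vectors $2^TL(d_jf_j)$ are integral. All divisions are done by one application of
Lemma~\ref{divide}, with $\Delta=\Delta(\phi)$. By Lemma~\ref{minors} we can take
$B=\poly(|\phi|)$.

\smallskip
\noindent {\em Step 3: Strict inequalities and disequations.} Some point $z^*$ of the fibre
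over $y$ satisfies $\phi$, and $z^*\in\hat E_k$. So all strict literals hold throughout
$\ri\hat E_k$. Let $V=\lin\hat E_k\cap\ker\pi$. If the form of a disequation vanishes on
$V$, it is constant on the fibre, and it is nonzero there because of $z^*$.

Compute an integer vector $u\in V$ at which the forms of all other disequations are
nonzero. (If $\nu$ is the number of disequations and $(u_i)$ is an integer basis of $V$,
one of the vectors $\sum_ia^iu_i$ with $1\le a\le N\nu+1$ will do.) Let $\eta$ be the least
positive value of a defining form of $C$ at $z$; it exists since $y_0=1$. Fix
$T'=\poly(|\phi|)$ with $\nu\,|g(u)|<2^{T'}$ for all defining forms $g$ and all possible
$u$. The points
$$z+j\,2^{-T'}\eta\,u,\qquad j=0,\dots,\nu,$$
lie over $y$ and in $\ri\hat E_k$. Each disequation excludes at most one of them. The terms
test these points and return the $\ox$-part of one which satisfies $\phi$.

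\smallskip
Apart from Lemma~\ref{divide}, all terms used have total size $\poly(|\phi|)$, and their
denominators are powers of two. \QED

\section{Most general solutions without if-then-else}
\label{sect:max}

In this section $\phi$ consists of equations and non-strict inequalities. Some restriction
is needed: $x>y$ has no most general solution by max-terms, because for fixed $y$ a max-term
has a closed range, and every $y+1/k$ would have to be an instance. We construct a continuous
retraction of $\Omega=\R^n\times D$ onto $C$, and then express it by max-terms.

\subsection{A retraction with few denominators}

Consider a simplicial fan in which an integer generator is fixed on each ray. The
{\em multiplicity} of a cone $\tau$ is the index in $\Z^N\cap\lin\tau$ of the lattice spanned
by its generators. Let $\odd(\tau)$ be its largest odd divisor. Bruns and von Thaden
\cite{BvT} make all multiplicities powers of two by stellar subdivisions with short vectors.
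We order such subdivisions so that the cone containing a given point can be found without
constructing the fan.

\begin{lem}
There is a simplicial fan $\Sigma$ with support $\Omega$ such that $C$ is a union of its
cones, all multiplicities are powers of two, and all generators have length $\poly(|\phi|)$.
Given $\phi$ and a rational $z\in\Omega$, a cone of $\Sigma$ containing $z$ can be computed in
polynomial time.
\label{fan}
\end{lem}
{\em Proof:} Cut the faces of $\Omega$ by the coordinate hyperplanes and by the hyperplanes of
the defining forms of $C$. This gives a fan of pointed cones in which $C$ is a union of cones.
The cone $\tau$ with $z\in\ri\tau$ is described by the face of $D$ which has $\pi(z)$ in its
relative interior, together with the signs of these forms and coordinates at $z$. It is a
projection of a cone with a description of length $\poly(|\phi|)$. So, as in
Section~\ref{cones}, we can compute integer points $c(\tau)\in\ri\tau$ of length
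$\poly(|\phi|)$. We start with the barycentric subdivision defined by these points. Peeling
finds a cone of it which contains $z$. Its multiplicities are at most some
$\mu_0=2^{\poly(|\phi|)}$.

\smallskip
\noindent {\em One subdivision.} Call $\tau$ {\em bad} if $\odd(\tau)>1$. A cone with a bad face
is bad. Let $\tau$ be a bad cone without bad proper faces, with generators $v_1,\dots,v_k$. By
a fixed polynomial-time rule, choose a lattice point $\sum_i(a_i/p)v_i$, with integers
$0\le a_i<p$, which has odd order $p>1$ modulo the generators. (The number $p$ need not be
prime.) No $a_i$ is zero, since no proper face is bad. Write $p-a_i=2^{f_i}o_i$ with $o_i$ odd,
and put $a_i'=2^{f_i}(p-o_i)$. Then $a_i'\equiv a_i\pmod p$ and $0<a'_i<p^2$. As $p-o_i$ is
even, the largest odd divisor of $a_i'$ is less than $p/2$.

Subdivide the fan at the integer point $u=\sum_i(a_i'/p)v_i\in\ri\tau$. A cone
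$\gamma\supseteq\tau$ is split into the cones $\gamma_i$ obtained by replacing $v_i$ with $u$.
(If $k=1$, only a generator changes.) The multiplicity is multiplied by $a'_i/p$, so
$\odd(\gamma_i)<\odd(\gamma)/2$. Moreover $\|u\|\le Np\max_i\|v_i\|$ and $p\le\odd(\gamma)$.

\smallskip
\noindent {\em The order of the subdivisions.} Order $\Z^N$ lexicographically. Of two different
finite sets of vectors, the smaller is the one which does not contain the largest element of
their symmetric difference. This total order extends inclusion. As long as the fan has a bad
cone, subdivide at the one whose set of generators is least. Each maximal cone of the initial fan
has at most $\log\mu_0$ generations of descendants. So the process ends with a fan $\Sigma$ without
bad cones, and the norms of the generators grow by a factor of at most $(N\mu_0)^{\log\mu_0}$.

\smallskip
\noindent {\em Locating a point.} Let $\gamma$ be a cone of the current fan which contains $z$. If
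it is not bad, it belongs to $\Sigma$. Otherwise it stays unchanged until one of its faces is
selected, and this face must be the least bad face of $\gamma$. That face depends on $\gamma$ alone.
It is found by going through the generators in decreasing order and deleting each one whose removal
leaves a bad cone. So we can compute $u$ and pass to a cone $\gamma_i$ containing $z$. After at most
$\log\mu_0$ such steps we reach a cone of $\Sigma$. \QED

\begin{lem}
There is a map $\rho:\Omega\to C$ with $\pi\rho=\pi$ which is the identity on $C$ and has the
following property. On each cone $\gamma\in\Sigma$ it is given by a matrix over
$\Z[1/(2\Delta(\phi))]$, which can be computed from $\phi$ and $\gamma$ in polynomial time.
\label{retract}
\end{lem}
{\em Proof:} Let $v$ be a generator. If $v\in C$, put $\rho(v)=v$. If $v\notin C$ and $\pi(v)=0$, put
$\rho(v)=0$. Otherwise let $\pi(v)\in\ri E$, apply Lemma~\ref{round} to the chain consisting of $E$ and
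to the vector $\pi(v)$, and put $\rho(v)=L(\pi(v))$. In all cases $\rho(v)$ lies in the fibre over
$\pi(v)$ and has its coordinates in $\Z[1/(2\Delta(\phi))]$. Extend $\rho$ linearly on each cone.

Then $\pi\rho=\pi$, and $\rho(\Omega)\subseteq C$ by convexity. The map $\rho$ fixes $C$, because $C$ is a
union of cones. Since the multiplicity of $\gamma$ is a power of two, the linear extension of
$\rho|_\gamma$ maps all of $\Z^N\cap\lin\gamma$ to vectors over $\Z[1/(2\Delta(\phi))]$. This lattice is a
direct summand of $\Z^N$. Extending the map by zero on a complement gives the matrix. \QED

\subsection{From piecewise linear functions to max-terms}

For integer coefficients, results of the following kind are known, cf.\ \cite{VEF}. Taking a median to
correct the errors of bit extraction is a device which appears, e.g., in \cite{LSYZ}.

\begin{lem}
Let $s\ge N$ and let $P$ be a set of primes below $2^s$. Let $\Omega\subseteq\R^N$ be a finite union of cones
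$\gamma$, each defined by inequalities $a\cdot z\ge0$ with $a\in\Z^N$ and $\|a\|_1\le2^s$. Let
$f:\Omega\to\R$ agree on each $\gamma$ with a rational linear form $\ell_\gamma$ of length at most $s$, whose
denominators have all their prime factors in $P$. Suppose that a fixed polynomial-time algorithm, given an
auxiliary input of length at most $s$ and an integer point $w\in\Omega$, returns $\ell_\gamma$ for some
$\gamma\ni w$. Then a max-term of size $\poly(s)\cdot(1+|P|)$ agrees with $f$ on $\Omega$. It can be constructed
in time $\poly(s+|P|)$.
\label{sim}
\end{lem}
{\em Proof:} {\em Step 1: A telescoping sum.} Apply the procedure of Lemma~\ref{ft} to $z\in\Omega$, with
$K=2^s$. By that lemma, a cone $\gamma$ which contains $w_k$ contains $w_1,\dots,w_k$, and it contains $w_\kappa$
iff it contains $z$. So all $w_k$ lie in $\Omega$. Let $\ell_k$ be the form returned for $w_k$, and $\ell_0=0$.
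Then $\ell_k$ agrees with $f$ at $w_1,\dots,w_k$, so $\ell_k-\ell_{k-1}$ vanishes at $v_1,\dots,v_{k-1}$. Also
$f(z)=\ell_\kappa(z)$.

Let $U_k$ be an $N\times N$ integer matrix whose rows generate the lattice of integer forms vanishing at
$v_1,\dots,v_{k-1}$. It is computed from these vectors by a fixed polynomial-time rule, with $U_1$ the identity.
Then $U_{k+1}=T_kU_k$ for an integer matrix $T_k$, and $\ell_k-\ell_{k-1}=r_kU_k$ for a row vector $r_k$ with the
same common denominator as $\ell_k-\ell_{k-1}$. By partial fractions,
$r_k=r_{k,0}+\sum_{p\in P}p^{-s}r_{k,p}$ with integer vectors of length $\poly(s)$. These can be split off one
prime at a time, at cost $\poly(s)$ for each prime. With $\zeta_k=U_kz$ we obtain
\begin{equation}
\zeta_{k+1}=T_k\zeta_k,\qquad
f(z)=\sum_{k=1}^{\kappa}\Big(r_{k,0}\,\zeta_k+\sum_{p\in P}p^{-s}\,r_{k,p}\,\zeta_k\Big). \label{tele}
\end{equation}
The integers $T_k,r_{k,0},r_{k,p}$ depend only on $v_1,\dots,v_k$. Since
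$\zeta_k=U_kb_k/(q_1\cdots q_{k-1})$, we have $\|\zeta_k\|\le HS_k$ for some integer $H=2^{\poly(s)}$.

\smallskip
\noindent {\em Step 2: Computing at scale $S$.} Represent the bits $0,1$ by the numbers $0,S$. Then $\min$, $\max$ and
$\beta\mapsto S-\beta$ simulate Boolean gates. If $|\zeta|\le HS$, the product of $\zeta$ and the bit represented by
$\beta$ is $\max(-H\beta,\min(\zeta,H\beta))$. So max-terms can multiply such a $\zeta$ by an integer given by its bits.

We carry out step $k$ at scale $S_k$. Bits from step $k-1$ are passed on by $\beta\mapsto\min(\beta,S_k)$. Once the bits
of $\alpha_k$ are available, max-terms of size $\poly(s)\cdot(1+|P|)$ compute the bits of $v_k$, the vectors $b_{k+1}$ and
$\zeta_{k+1}$, and the $k$-th summand of~(\ref{tele}). We always carry out $N$ steps. For $k>\kappa$ the scale is $0$, so all
bits and the summand are $0$.

\smallskip
\noindent {\em Step 3: The bits of $\alpha_k$.} Fix $B=\poly(s)$ with $2^{1-B}\le1/(4KQ)$. Let $b$ be a coordinate of $b_k$ and
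$S=S_k$. For integers $0\le I<2^{B+1}$ put $t_I=2^B(b+S)-IS$. For a number $G\ge2$ fixed below and $j\ge1$, the max-term
$${\sf cmp}_j(t)=\min(S,\max(0,G^jt-S))$$
has the value $0$ if $t\le G^{-j}S$, and the value $S$ if $t\ge2G^{-j}S$. In between we call it {\em ambiguous}. Determine bit by
bit the largest $I$ with ${\sf cmp}_j(t_I)=S$ (or $I=0$ if there is none). If $S>0$ and no comparison is ambiguous, then
$0\le t_I<2S$. So $2^{-B}I-1$ approximates $b/S$ as closely as required.

For each $j$ we thus have a max-term $F_j$ with $F_j(z)=f(z)$, unless one of its comparisons is ambiguous at $z$. At the first
ambiguous comparison, $t_I$ and $S$ are values at $z$ of integer forms with coefficients bounded by $H_0=2^{B+2}(2Q)^N$. This
follows from $b_{k+1}=q_kb_k-S_kv_k$, because $S_k$ is, up to sign, a coordinate of $b_k$. Note that $H_0$ does not depend on $j$
or $G$.

\smallskip
\noindent {\em Step 4: Most terms $F_j$ are correct.} Fix $z$. Among the integer vectors of norm at most $H_0$, choose
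$a_1,\dots,a_N$ in turn such that $a_i$ is linearly independent of its predecessors and $\mu_i=|a_i\cdot z|$ is least. Then
$\mu_1\le\dots\le\mu_N$. Let $a\ne0$ be any such vector, and let $i$ be least with $a$ in the span of $a_1,\dots,a_i$. By the choice
of $a_i$ and Cramer's rule,
$$\mu_i\le|a\cdot z|\le J\mu_i,\qquad\text{where } J=N\cdot N!\,H_0^N.$$
Hence all quotients of two nonzero numbers $|a\cdot z|$ lie in at most $N^2$ intervals of the form $[\lambda,J^2\lambda]$. Put
$G=2J^2$. Then each of these intervals meets at most one of the intervals $(G^{-j},2G^{-j})$. So $F_j(z)\ne f(z)$ for at most $N^2$
values of $j$. The median of $F_1,\dots,F_{2N^2+1}$ therefore equals $f$ on $\Omega$, and it is computed with $\min$ and $\max$ by a
sorting network. \QED

\begin{thm}
Every satisfiable conjunction $\phi$ of linear equations and non-strict linear inequalities has a reproductive, and hence most
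general, solution by max-terms of size
$$\poly(|\phi|)\cdot(1+\omega),$$
where $\omega\le\log\Delta(\phi)$ is the number of primes dividing $\Delta(\phi)$. It can be constructed from $\phi$ and these primes
in time $\poly(|\phi|+\omega)$.
\label{maxthm}
\end{thm}
{\em Proof:} Let $P$ be the set of primes dividing $2\Delta(\phi)$. By Lemmas~\ref{minors}, \ref{fan} and~\ref{retract}, each
coordinate of $\rho$ satisfies the assumptions of Lemma~\ref{sim}, with $s=\poly(|\phi|)$ and auxiliary input $\phi$. Let $\sigma(x_i)$
be the max-term for the $i$-th coordinate, with $1$ substituted for $y_0$. It is a solution because $\rho(\Omega)\subseteq C$ and
$\pi\rho=\pi$. It is reproductive because $\rho$ fixes $C$. \QED

\medskip
\noindent Together with Theorem~\ref{lower} this answers question (ii). If such a constraint has any solution of size $S$, with or without
``\ITE'', then it has a most general solution by max-terms of size $\poly(|\phi|)\cdot S$.

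\section{Constraints with small and large index}
\label{sect:ex}

\begin{thm}
In each of the following classes, satisfiable conjunctions have most general solutions of polynomial size:
\begin{itemize}
\item[(a)] all minors of $A$ are bounded in absolute value by a fixed polynomial in $|\phi|$ (as for difference constraints and network
flows);
\item[(b)] each literal contains at most two unknowns, whose coefficients belong to a fixed finite set of integers;
\item[(c)] there is only one parameter.
\end{itemize}
\label{small}
\end{thm}
{\em Proof:} By Lemma~\ref{minors} and Theorem~\ref{upper} it is enough to show that polynomially many primes divide $\Delta(\phi)$. In (a)
this is immediate. In (b), a nonsingular submatrix describes a graph on the unknowns with one cycle (possibly a loop) in each component. Its
determinant is therefore, up to sign, a product of entries and of numbers $\alpha\pm\beta$, where $\alpha,\beta$ are products of at most $n$
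entries. There are polynomially many such numbers. In (c), $D\subseteq\R^2$ has at most four faces. \QED

\begin{ex}
The following constraint is a linear counterpart of the binary value principle of \cite{AGHT}. Let
$$\phi_k=\bigwedge_{i=1}^k\big(0\le x_i\le y_i\ \wedge\ 0\le x_0-x_i\le1-y_i\big)\ \wedge\ \sum_{i=1}^k2^{i-1}x_i\approx1 .$$
If $y_1,\dots,y_k$ are the bits of an integer $q\ge1$, the only solution is $x_0=1/q$, $x_i=y_i/q$. By Remark~\ref{forced}, every $q<2^k$
divides $\Delta(\phi_k)$. Without the last equation, $A$ is a matrix of difference constraints, with minors $0,\pm1$. So all minors of $A$ are
smaller than $2^k$ in absolute value, and Lemma~\ref{minors} gives $\Delta(\phi_k)={\rm lcm}(1,\dots,2^k-1)$. By Chebyshev's estimate
$\log{\rm lcm}(1,\dots,q)=\Theta(q)$, the smallest most general solution has size $\Theta(2^k)$. \hfill$\blacksquare$
\label{ex:bits}
\end{ex}

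\begin{thm}
There are satisfiable conjunctions of equations and non-strict inequalities, of length $\poly(k)$ and with two parameters, all of whose
solutions have size $\Omega(2^k)$.
\label{two}
\end{thm}
{\em Proof:} We describe a polygon by reflections, as in \cite{BFMP}. Let ${\sf Par}(a,b,c)$ be the following conjunction, with new unknowns
$\lambda_0,\dots,\lambda_k$:
$$\bigwedge_{j=0}^k\Big(0\le\lambda_j\le2^ja-2\sum_{i<j}\lambda_i\Big)\ \wedge\ b\approx\sum_{j}\lambda_j\ \wedge\ c\approx\sum_j2^j\lambda_j .$$
It starts at $(a,0,0)$, and in step $j$ it moves the current point $(a,b',c')$ along the segment to its image under the linear map
$$(a,b',c')\mapsto(a,b',c')+(2^ja-2b')\,(0,1,2^j).$$
With $p(t)=(1,t,t^2)$, this map sends $p(t)$ to $p(2^j-t)$. By induction on $j$, every point reached is a nonnegative combination of points $p(t)$,
and so it satisfies $ac\ge b^2$. Also, step $j$ reaches all nonnegative multiples of $p(0),\dots,p(2^j)$: take $\lambda_j=0$ for $t\le2^{j-1}$, and
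reflect $p(2^j-t)$ otherwise. Now consider
$${\sf Par}(x,1,y_1)\ \wedge\ {\sf Par}(1-x,\ y_1-1,\ y_2-y_1)$$
at $(y_1,y_2)=(q,q^2)$, where $2\le q\le2^k$. For $x=1/q$ both triples are positive multiples of $p(q)$, so the constraint is solvable. Every
solution satisfies $xq\ge1$ and $(1-x)(q^2-q)\ge(q-1)^2$, hence $x=1/q$. The claim follows from Remark~\ref{forced} and Theorem~\ref{lower}. \QED

\medskip
\noindent The construction in Theorem~\ref{upper} receives the factorization of $\Delta(\phi)$ as part of its input. Unless ${\rm P}={\rm NP}$, it
cannot do without additional input.

\begin{thm}
From a 3-CNF $\chi$ of length $k$ one can compute in polynomial time a satisfiable conjunction $\theta$ of non-strict inequalities such that:
\begin{itemize}
\item[(a)] if $\chi$ is unsatisfiable, then $\Delta(\theta)=1$, so $\theta$ has a most general solution of size $\poly(k)$;
\item[(b)] if $\chi$ is satisfiable, then every solution of $\theta$ has size $\Omega(2^k)$.
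\end{itemize}
Hence, unless ${\rm P}={\rm NP}$, no algorithm finds a solution of every satisfiable conjunction $\phi$ in time polynomial in $|\phi|$ and the size
of the smallest solution.
\label{hard}
\end{thm}
{\em Proof:} Assume that each clause has exactly three literals. For each propositional variable take a parameter $u_j$ and an unknown $h_j$, and
read its negation as $1-u_j$. The conjunction $\theta$ states that the literals of each clause have sum at least $1$, that
$$0\le h_j\le u_j,\qquad h_j\le1-u_j,\qquad 0\le y_i\le1,\qquad \textstyle\sum_iy_i\ge1,$$
and that $g+\sum_jh_j\ge0$ for each inequality $g\ge0$ of the constraint $\phi_k$ of Example~\ref{ex:bits} (its equation counting as two
inequalities). The admissible $\oy$ form the convex hull of the nonzero $0/1$-vectors, so $\phi_k$ is solvable for all of them. Taking $u_j=1/2$
shows that $\theta$ is satisfiable.

If $\overline u$ is a satisfying assignment, all $h_j$ are forced to be $0$. So (b) follows as in Example~\ref{ex:bits}. If $\chi$ is unsatisfiable,
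every admissible $\overline u$ has a fractional coordinate. Take $h_j=\min(u_j,1-u_j)/2$ and a solution $\ox$ of $\phi_k$. Then all inequalities
$g+\sum_jh_j\ge0$ are strict, so the affine hull of the fibre is defined by the equations $h_j=0$ for the integral $u_j$. As $D$ is the cone over a
polytope, it follows that $\{0\}\times\lin E\subseteq\lin\hat E$ for every face $E$. Hence $\Delta(\theta)=1$.

An algorithm as in the last sentence would stop within a fixed polynomial time in case (a). For large $k$ it could not do so in case (b). \QED

\medskip
\noindent In case (a) every integer $1\le q<2^k$ divides a nonzero minor of $A$, because $A$ contains the matrix of $\phi_k$. So the index cannot be
replaced by the least common multiple of the minors.

\section{Conclusion}
\label{conclusion}

For satisfiable conjunctions of literals of $LI(\R)$, and terms with sharing and rational scalars in binary, we showed that the smallest most general
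solution has size $\log\Delta(\phi)$, up to a constant factor and an additive polynomial. Case distinctions never account for more than a polynomial
part of this size. For equations and non-strict inequalities they can be replaced by $\max$ at the cost of a polynomial factor.

Several questions are left open. We do not know whether the factor in Theorem~\ref{maxthm} can be made constant, again up to an additive polynomial.
Our lower bound counts the bits of the scalars, and says nothing about the number of nodes when arbitrary scalars have unit cost. Finally, the
constructions rely on convexity. It would be interesting to find the corresponding invariant for constraints with disjunctions, such as those which
arise from eliminating function symbols in \cite[Sect.~6]{SS26}.

\end{document}
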